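# A speed limit for simulated annealing with symmetric generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast simulated annealing on the unit cube of $\mathbb R^n$ can be when it starts from a uniform point and its generation density is symmetric and independent of the control parameter. Whatever the cooling schedule, reaching a set of volume $p\to0$ takes at least $(\gamma-o(1))\ln(1/p)$ trials, where $\gamma=3.5911\ldots$ solves $\gamma\ln\gamma=\gamma+1$. The constant is best possible if the density may depend on the cost function.

We then construct one such density, independent of the cost function, that converges linearly on every continuous function with a unique, interior, non-degenerate global minimum. With control parameter zero it reaches accuracy $\varepsilon$ in at most $C\kappa\ln(1/\varepsilon)+O(1)$ expected trials. Here $C$ is absolute, and $\kappa$ is the trace of the Hessian at the minimum divided by its least eigenvalue. Under sufficiently fast geometric cooling the same order holds in probability. This order is optimal in $\varepsilon$ and, for bounded condition number, in $n$.

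**keywords:** global optimization, simulated annealing, symmetric generation, rate of convergence.

## 1. INTRODUCTION

Let $S=[0,1]^n$, let $m$ be Lebesgue measure, and let $f:S\to\mathbb R$ be continuous with least value $f_{\min}$. Dekkers & Aarts [1988] prove asymptotic convergence of simulated annealing for such problems under three conditions on the generation of points, numbered (2.11), (2.34) and (2.35) in their paper. They give no rate, and they leave the search for more efficient generation mechanisms to further research. We determine how efficient a mechanism obeying their conditions can be.

**Definition 1.1:** A measurable function $g:S\times S\to(0,\infty)$ is an *admissible generation density* if

$$g(x,y)=g(y,x),\qquad \int_S g(x,y)\,dy=1, \tag{1.1}$$

and the same $g$ is used at every value of the control parameter. □

**Definition 1.2:** We write $B_f(\varepsilon)=\{x\in S\mid f(x)<f_{\min}+\varepsilon\}$ and $p(\varepsilon)=m(B_f(\varepsilon))$. The *hitting time* $T_\varepsilon$ is the number of trials after which the algorithm first lies in $B_f(\varepsilon)$. □

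**Definition 1.3:** The function $f$ is *regular* if it has a single global minimum $x_{\min}$, this point is interior to $S$, and near it $f$ is $C^2$ with positive definite Hessian. We then put

$$\kappa=\frac{\operatorname{tr}\nabla^2f(x_{\min})}{\lambda_{\min}(\nabla^2f(x_{\min}))}.\quad\square$$

A regular function may have any number of other local minima. It satisfies $p(\varepsilon)\asymp\varepsilon^{n/2}$, and $\kappa$ lies between $n$ and $n$ times the condition number.

Earlier work on the dependence on $\varepsilon$ falls into two classes.

– In the first class the generation mechanism is fixed. Densities that depend on the distance from $x$ to $y$ and mix many step lengths need $O(\ln^2(1/\varepsilon))$ trials on non-degenerate functions, when only improvements are accepted (Tikhomirov [2006]; see also Zhigljavsky & Žilinskas [2008]). To our knowledge this is the best published order for a fixed symmetric density chosen without knowing $f$. Dietzfelbinger, Rowe, Wegener & Woelfel [2008] show that the squared logarithm is unavoidable for a fixed step distribution in a one-dimensional model of blind search.

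– In the second class the order $\ln(1/\varepsilon)$ is obtained by leaving Definition 1.1. One way is to keep a step length as an extra variable and adapt it (Schumer & Steiglitz [1968]). Morinaga, Fukuchi, Sakuma & Akimoto [2021] obtain the order $\kappa\ln(1/\varepsilon)$ for such a method on convex quadratics. Another way is to add gradient steps, as in Alternative B of Dekkers & Aarts or, for diffusions, in Kontoyiannis & Meyn [2026].

Lower bounds of logarithmic order are known for distance-dependent densities (Tikhomirov [2011]), for isotropic sampling (Jägersküpper [2007]), and for comparison-based algorithms facing an unknown minimum (Teytaud & Gelly [2006]). Our lower bound uses no geometry, applies even if the algorithm knows $f$, and has the exact constant. Our construction shows that the rate of the second class is available within the first.

Section 2 contains the lower bound and its sharpness. Section 3 describes a density that depends only on $n$, and Section 4 proves its rate of convergence. Section 5 discusses the scope of the results.

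## 2. SYMMETRIC GENERATION: THE LOWER BOUND

### 2.1 *The Model*

The starting point $X(0)$ is uniform on $S$. In trial $j\ge1$ a point $Y(j)$ is generated with density $g(X(j-1),\cdot)$, given the past. It becomes $X(j)$ with probability

$$\min\{1,\exp(-(f(Y(j))-f(X(j-1)))/c_j)\}, \tag{2.1}$$

and otherwise $X(j)=X(j-1)$. The control parameter $c_j$ may depend on the earlier trials. The value $c_j=0$ means that $Y(j)$ is accepted exactly when it does not increase $f$.

Lemma 2.1, Theorem 2.1 and Corollary 2.1 use only (1.1) and the fact that $X(j)\in\{X(j-1),Y(j)\}$. They therefore hold for every cooling schedule, and for every other acceptance criterion.

**Lemma 2.1:** *$X(j)$ has a density $u_j\le2^j$.*

**Proof:** If $u_{j-1}\le2^{j-1}$, then by (1.1) the density of $Y(j)$ has the same bound. The law of $X(j)$ is at most the sum of the laws of $X(j-1)$ and $Y(j)$. □

### 2.2 *The Speed Limit*

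Put

$$\gamma=\min_{t>1}\frac{1+t}{\ln t}=3.5911\ldots \tag{2.2}$$

Differentiation shows that the minimum is attained at $t=\gamma$.

**Theorem 2.1:** *Let $g$ be admissible. For every measurable $B\subset S$, every integer $N\ge1$ and every $0<s\le\frac12$,*

$$\Pr\{X(j)\in B\text{ for some }j\le N\}\le e\,(N+1)\exp\big(N(s/\gamma+2s^2)\big)\,m(B)^s. \tag{2.3}$$

**Proof:** Let $\Lambda=s/\gamma+2s^2$. For $t\ge1$ we have $(\ln t)^2\le4\sqrt t$, and hence

$$t^s-1\le s\ln t+\tfrac12s^2(\ln t)^2\sqrt t\le\Lambda(1+t). \tag{2.4}$$

Define

$$\zeta=\frac{N}{(N+1)(1+\Lambda)},\qquad \rho=\sum_{j=0}^N\zeta^ju_j,\qquad R=\rho^{1/(1-s)},\qquad \varphi=R^s.$$

The three functions are bounded and at least 1. Let $I=\int R=\int\rho\varphi$. Whatever the acceptance criterion,

$$E\varphi(X(j+1))\le E\varphi(X(j))+\iint u_j(x)g(x,y)(\varphi(y)-\varphi(x))_+\,dx\,dy.$$

Multiply by $\zeta^{j+1}$, sum over $j<N$, and add $E\varphi(X(0))=\int R^s\le I^s$. This gives

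$$I\le I^s+\zeta I+\zeta\iint\rho(x)g(x,y)(\varphi(y)-\varphi(x))_+\,dx\,dy. \tag{2.5}$$

If $R(y)>R(x)$, then (2.4) with $t=R(y)/R(x)$ yields

$$\rho(x)(\varphi(y)-\varphi(x))=R(x)(t^s-1)\le\Lambda(R(x)+R(y)).$$

By symmetry,

$$\iint_{R(y)>R(x)}g(x,y)(R(x)+R(y))\,dx\,dy=\iint_{R(y)\ne R(x)}g(x,y)R(x)\,dx\,dy\le I.$$

So (2.5) implies $I\le I^s+\zeta(1+\Lambda)I$, that is, $I^{1-s}\le N+1$. By Hölder's inequality, the probability in (2.3) is at most

$$\zeta^{-N}\int_B\rho\le\zeta^{-N}I^{1-s}m(B)^s.$$

Since $\zeta^{-N}\le e^{1+N\Lambda}$, the theorem follows. □

**Corollary 2.1:** *Let $g$ be admissible and let $p(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Then, with probability 1,*

$$\liminf_{\varepsilon\downarrow0}\frac{T_\varepsilon}{\ln(1/p(\varepsilon))}\ge\gamma, \tag{2.6}$$

*and the same bound holds for $ET_\varepsilon$. For regular $f$ this gives $ET_\varepsilon\ge(\gamma/2-o(1))\,n\ln(1/\varepsilon)$.*

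**Proof:** Fix $0<\gamma'<\gamma$ and choose $s$ with $\gamma'(1/\gamma+2s)<1$. Let $B_i$ be the union of those sets $B_f(\varepsilon)$ that have measure at most $e^{-i}$. They are nested, so $m(B_i)\le e^{-i}$. By (2.3), the probability of reaching $B_i$ within $\gamma'i$ trials decreases exponentially in $i$. The Borel–Cantelli lemma gives (2.6), and Fatou's lemma gives the bound for the expectation. □

### 2.3 *Sharpness of the Constant*

Both of our constructions end with the same step. Let $g_0\ge0$ be symmetric, and suppose that $\ell(x)=1-\int g_0(x,y)\,dy$ is positive for all $x$. Then

$$g(x,y)=g_0(x,y)+\frac{\ell(x)\ell(y)}{\int\ell} \tag{2.7}$$

is admissible. We call it the *completion* of $g_0$.

**Theorem 2.2:** *Suppose that every level set of $f$ has measure zero. Then there is an admissible $g$, depending on $f$ but not on $\varepsilon$, such that for $c_j\equiv0$*

$$ET_\varepsilon=(\gamma+o(1))\ln(1/p(\varepsilon))\qquad(\varepsilon\downarrow0).$$

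**Proof:** The function $F(x)=m\{y\mid f(y)\le f(x)\}$ is uniformly distributed on $[0,1]$. Hence the sets $S_i=\{\gamma^{-i-1}<F\le\gamma^{-i}\}$, $i\ge0$, satisfy $m(S_i)=\gamma\,m(S_{i+1})$. Put

$$g_0(x,y)=g_0(y,x)=\frac{i+1}{(i+2)(1+\gamma)\,m(S_{i+1})}\qquad(x\in S_i,\ y\in S_{i+1}),$$

and $g_0=0$ elsewhere. Every row integral is less than $\frac1{1+\gamma}+\frac{\gamma}{1+\gamma}=1$. Let $g$ be the completion.

The index $i$ of the current point never decreases, and the expected time spent in $S_i$ is at most $(1+\gamma)(i+2)/(i+1)$. Moreover $S_i\subset B_f(\varepsilon)$ once $\gamma^{-i}<p(\varepsilon)$. Summing over the smaller indices and using $(1+\gamma)/\ln\gamma=\gamma$ gives the upper bound. Corollary 2.1 gives the lower bound. □

## 3. SYMMETRIC GENERATION: A CONSTRUCTION

### 3.1 *Origin of the Construction*

The density of Theorem 2.2 is built from the level sets of $f$. Without that knowledge the algorithm has to adapt its step length, although it stores only one point and every move must be as likely as its reverse.

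We let remote binary digits of the current point record the step by which it was reached. A *forward* move tries a new step, usually on twice the previous scale, and records it. Symmetry forces us to include the reverse moves. These only undo the recorded step, so they almost always go uphill and are rejected.

Keeping the last move in the state is a device from lifted Markov chains (Diaconis, Holmes & Neal [2000]). Driving a reversible mechanism forward by a slope in energy is the principle of the Brownian computers of Bennett [1982].

### 3.2 *Labels*

In this section we identify $S$ with $[0,1)^n$ and add vectors modulo 1. A *level* is an integer $K\ge4$. Put $\sigma_K=2^{-K}$, and let $p_K$ be the probability distribution on the levels that is proportional to $K^{-4}$. Note that $p_K\ge K^{-4}$.

A *$K$-cell* is a half-open cube of the grid with mesh $4^{-K}/n$. Its diameter is at most $\sigma_K^2$, and we denote its volume by $\omega_K$.

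Let $\xi=r\theta$, where $r$ is uniform on $[1,2]$ and $\theta$ is independent and uniform on the unit sphere. Let $v_K$ be the law of $\sigma_K\xi$, rounded down coordinatewise to the lattice $(4^{-K}/n)\mathbb Z^n$.

**Definition 3.1:** A *label* is a pair $(K,d)$, where $K$ is a level and $v_K(d)>0$. □

**Lemma 3.1:** *There is a measurable partition of $S$ into sets $E_{k,d}$, indexed by the labels, such that for every $K$-cell $Q$ with $K\le2k$*

$$m(Q\cap E_{k,d})=p_kv_k(d)\,m(Q). \tag{3.1}$$

**Proof:** Consider the binary digits of the fractional part of $nx_1$. For $x$ uniform in a $K$-cell, the digits after position $2K$ are independent fair bits. Choose disjoint infinite sets $I_k\subset\{4k+1,4k+2,\dots\}$, and let $w_k\in[0,1]$ be the number formed by the digits with positions in $I_k$.

Put $q_k=p_k/(p_4+\dots+p_k)$. Since $q_4=1$ and $\sum q_k<\infty$, almost every $x$ has a largest $k$ with $w_k\le q_k$. This is the level of $x$. Determine $d$ from $w_k/q_k$ by dividing $[0,1]$ into intervals of lengths $v_k(d)$. Give the remaining null set any fixed label.

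Membership of $E_{k,d}$ then depends only on digits after position $4k\ge2K$. Its probability is $v_k(d)\,q_k\prod_{i>k}(1-q_i)=p_kv_k(d)$. □

For $x\in E_{k,d}$ we call $(k,d)$ the label of $x$, and write $k(x)=k$.

### 3.3 *Generation of Points*

Let $\eta=1/100$. For levels $k$ and $K$ put

$$a(k,K)=\begin{cases}\eta\,(K-k+2)^{-4}&\text{if }K\ge k-1,\\0&\text{otherwise.}\end{cases}$$

For $y$ with label $(K,d)$ define

$$g^+(x,y)=\begin{cases}\dfrac{a(k(x),K)}{p_K\,\omega_K}&\text{if $x$ and $y-d$ lie in the same $K$-cell,}\\[2mm]0&\text{otherwise.}\end{cases} \tag{3.2}$$

**Lemma 3.2:** *For all $x$, $\int\big(g^+(x,y)+g^+(y,x)\big)\,dy\le\frac12$.*

**Proof:** By (3.1), $\int g^+(x,y)\,dy=\sum_Ka(k(x),K)\le2\eta$. Now let $x$ have level $K$. Then $\int g^+(y,x)\,dy$ is the average of $a(k(y),K)/p_K$ over a $K$-cell. Points with $k(y)<K/2$ contribute at most $\eta(K/2)^{-4}/p_K\le16\eta$. By (3.1), the others contribute $\sum_{k\ge K/2}a(k,K)p_k/p_K\le32\eta$. The total is at most $50\eta$. □

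**Definition 3.2:** The density $g^*$ is the completion (2.7) of $g^+(x,y)+g^+(y,x)$. □

Thus $g^*$ is admissible and depends only on $n$. Its three terms give three kinds of proposals $y$ from a point $x$ with label $(k,d)$.

– *Forward, of level $K$*, with probability $a(k,K)$. Draw $\xi$ and round $\sigma_K\xi$ to $d'$. Then draw $y$ uniformly from $E_{K,d'}\cap(Q+d')$, where $Q$ is the $K$-cell of $x$. Modulo 1,

$$|y-x-\sigma_K\xi|\le2\sigma_K^2. \tag{3.3}$$

Given $K$, the density of $y$ is at most

$$1/(p_K\omega_K)\le K^4(n4^K)^n. \tag{3.4}$$

– *Backward.* The point $y$ lies in the $k$-cell of $x-d$, and $k(y)\le k+1$. This term of $g^*$ is at most $k^4(n4^k)^n$.

– *Global.* This is the last term of (2.7). It lies between $\frac14$ and $2$.

Since $a$ and $p_K$ decay with the fourth power, there is an absolute constant $C$ such that

$$\int g^*(x,y)\,(k(y)-k(x))_+^2\,dy\le C\qquad\text{for all }x. \tag{3.5}$$

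## 4. RATE OF CONVERGENCE

**Theorem 4.1:** *There is an absolute constant $C$ with the following property. Let $f$ be regular, let the generation density be $g^*$, and let $c_j=0$ for all $j>J$, where $J\ge0$ is fixed. Then*

$$ET_\varepsilon\le C\kappa\ln(1/\varepsilon)+C_{f,J}\qquad(0<\varepsilon<1), \tag{4.1}$$

*where $C_{f,J}$ does not depend on $\varepsilon$.*

The proof occupies Sections 4.1–4.3. Its potential function combines the logarithm of the error with a penalty for an unsuitable step length, as in Akimoto, Auger & Glasmachers [2018]. Geometric cooling is treated in Section 4.4.

### 4.1 *A Single Forward Proposal*

Take $x_{\min}$ as the origin and write $h=f-f_{\min}$. Let $H=\frac34\nabla^2f(0)$ have least eigenvalue $\lambda$ and trace $\tau$, so that $\kappa=\tau/\lambda\ge n$. We write $\|x\|^2=x^THx$ and keep $|x|$ for the Euclidean norm. On a small ball $U$ about the origin, $H\preceq\nabla^2f\preceq2H$, and therefore

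$$\tfrac12\|x\|^2\le h(x)\le\|x\|^2,\qquad|\nabla f(x)|^2\ge\lambda h(x). \tag{4.2}$$

Define the real number $z(x)$, the level that suits $x$, by

$$2^{-z(x)}=\frac{\sqrt{n\lambda h(x)}}{400\,\tau}.$$

With $G=|\nabla f(x)|/\sqrt n$ and $z=z(x)$, we obtain from (4.2)

$$2^{-z}\le\frac{nG}{400\,\tau},\qquad \sigma_KG\ge\frac{2^{z-K}h(x)}{400\,\kappa}. \tag{4.3}$$

Lemmas 4.1–4.3 concern points with $0<h(x)\le h_0$, where $h_0$ is sufficiently small in terms of $f$. These points tend to the origin as $h_0\downarrow0$. The letter $C$ denotes absolute constants, and $C_f$ denotes constants depending on $f$ and $n$ but not on $h_0$. A term $o(1)$ tends to zero with $h_0$, uniformly in $x$ and $K$. The quantities $|x|$, $\|x\|$, $G$ and $2^{-z}$ agree up to factors $C_f$.

Suppose that $y$ is a forward proposal of level $K$ from $x$, or that $x$ has label $(K,d)$ and $y$ lies in the $K$-cell of $x-d$. Suppose also that $f(y)\le f(x)$. Then both points are near the origin, so no reduction modulo 1 occurs, and $\sigma_K/2\le|y-x|\le3\sigma_K$. Since $|x|$ and $|y|$ are at most $\sqrt{2h(x)/\lambda}$, it follows that

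$$2^{z(x)-K}\le2500\,\kappa. \tag{4.4}$$

If $K\ge z(x)$, then $\|y-x\|\le3\sigma_K\sqrt\tau\le\|x\|/100$, so $h(y)\ge h(x)/4$. Hence

$$K\ge z(x)\ \Rightarrow\ z(y)\le z(x)+1. \tag{4.5}$$

**Definition 4.1:** A point $x$ with label $(k,d)$ is *locked* if $f>f(x)$ throughout the $k$-cell of $x-d$. Otherwise it is *loose*. □

At $c=0$ every backward proposal from a locked point is rejected. For a loose point, (4.4) gives

$$z(x)\le k(x)+C_f. \tag{4.6}$$

**Lemma 4.1:** *Let $y$ be a forward proposal of a given level $K$ from $x$. Put $z=z(x)$, $Z=z(y)-z$, and let $A$ be the event $f(y)\le f(x)$. Then, for all $u>0$:*

(i) *if $K\ge z$, then $\Pr\{A,\ Z\ge2^{z-K}/(C\kappa)\}\ge\frac13$;*

(ii) $\Pr\{A,\ Z\le u\}\le C(\kappa u\,2^{K-z})^{1/2}+o(1)$;

(iii) $\Pr\{A,\ y\text{ is loose}\}\le C_f\,2^{-z/2}$;

(iv) $\Pr\{A,\ Z\ge u\}\le C\,2^{-u/8}$.

**Proof:** Write $\sigma=\sigma_K$. We may assume (4.4), since otherwise $A$ is impossible and $K<z$. Then $\sigma\le C_f|x|$. All points below lie within $C_f|x|$ of the origin, hence in $U$, and there $|\nabla f|\le C_fG$. Put $\Delta=f(x+\sigma\xi)-f(x)$. By (3.3),

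$$|f(y)-f(x)-\Delta|\le C_f\sigma^2G. \tag{4.7}$$

The variation of $f$ over the $K$-cell of $x$ has the same bound.

We shall use

$$\Pr\{|\nabla f(x)\cdot\theta|\le tG\}\le t\qquad(0<t<1). \tag{4.8}$$

This is immediate for $n\le2$. For $n\ge3$ it holds because a coordinate of $\theta$ has density at most $\sqrt{n/(2\pi)}$.

(i) We have $E\|\theta\|^2=\tau/n$. By (4.8), symmetry and Markov's inequality, the inequalities $\nabla f(x)\cdot\theta\le-G/10$ and $\|\theta\|^2\le10\tau/n$ both hold with probability at least $\frac9{20}-\frac1{10}>\frac13$. In that case (4.3) gives

$$\Delta\le\sigma r\,(-G/10+20\sigma\tau/n)\le-\sigma G/20.$$

By (4.7), $f(x)-f(y)\ge\sigma G/40$. Now use $Z\ge(f(x)-f(y))/(2h(x))$ and the second part of (4.3).

(ii) and (iii). We first show that

$$\Pr\{|\Delta|\le t^2\sigma G\}\le17t\qquad(t>0). \tag{4.9}$$

Assume $t<1/17$. By (4.8), at a cost of $t$ in probability we may fix a $\theta$ for which $b=\sigma\nabla f(x)\cdot\theta$ satisfies $|b|>t\sigma G$. Regard $\Delta$ as a function of $r$, and put $\psi(r)=\Delta(r)/r$ and $\beta=\sigma^2\|\theta\|^2$. Since $\beta\le\Delta''\le2\beta$, we have on $[1,2]$

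$$|\psi(r)-b|\le2\beta,\qquad\psi'(r)=r^{-2}\int_0^rs\,\Delta''(s)\,ds\ge\beta/2.$$

The event in (4.9) implies $|\psi(r)|\le t|b|$. If this holds for some $r$, then $\beta\ge|b|/4$ and so $\psi'\ge|b|/8$. The set of such $r$ thus has length at most $16t$, which proves (4.9).

On $A\cap\{Z\le u\}$ we have $0\le f(x)-f(y)\le2uh(x)$. By (4.3) and (4.7),

$$|\Delta|\le(800\kappa u2^{K-z}+C_f\sigma)\,\sigma G,$$

and (4.9) gives (ii). If $A$ occurs and $y$ is loose, then some $x'$ in the $K$-cell of $x$ has $f(x')\le f(y)\le f(x)$. Hence $|\Delta|\le C_f\sigma^2G$, and (4.9) gives (iii).

(iv) We may assume $u\ge4$ and, by (4.5), $K<z$. Then $\sigma$ and $\|x\|$ agree up to factors $C_f$. By (4.2), the event implies $\|y\|\le w\|x\|$, where $w=2^{1-u}$.

First let $w\ge\sigma^4$. By (3.3), the event implies

$$\|x+r\sigma\theta\|\le(w+\sqrt\sigma)\|x\|\le\tfrac12\|x\|.$$

For fixed $\theta$ this forces $\sigma\|\theta\|\ge\|x\|/4$, and it confines $r$ to an interval of length $8(w+\sqrt\sigma)\le16w^{1/8}$.

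Next let $w<\sigma^4$. The set $\{\|y\|\le w\|x\|\}$ has volume at most $C_f(w\sigma)^n$. By (3.4), its probability is at most

$$C_fK^4(w/\sigma)^n\le C_fK^4\sigma\sqrt w\le\sqrt w,$$

because $K^4\sigma=o(1)$. This proves (iv). □

### 4.2 *Adaptation of the Step Length*

We measure the mismatch between the recorded and the suitable level by

$$V(x)=(z(x)-k(x))_+^4+(k(x)-z(x))_+.$$

Let $E_K$ and $\Pr_K$ refer to a forward proposal of level $K$ from $x$, and put

$$\Gamma_K=E_K[\min(Z,1);A],\qquad\Gamma(x)=\sum_Ka(k(x),K)\,\Gamma_K.$$

The next lemma says that forward moves either reduce the mismatch or make progress.

**Lemma 4.2:** *There is an absolute constant $C_1$ such that*

$$\sum_Ka(k(x),K)\,E_K[V(y)-V(x);A]\le-\eta/8+C_1\kappa\,\Gamma(x). \tag{4.10}$$

**Proof:** Write $k=k(x)$ and $z=z(x)$.

*Case $k\ge z+2$.* All proposed levels satisfy $K\ge z+1$. By (4.5), $V(y)-V(x)\le K-k$ on $A$. By Lemma 4.1(i) for $K=k-1$, the sum is at most

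$$-\eta/3+\eta\sum_{i\ge3}(i-2)\,i^{-4}\le-\eta/4.$$

*Case $k<z+2$.* We first consider a level with $D=z-K>0$. By (4.4) we may assume $2^D\le2500\kappa$. Let $t\le1/50$ be an absolute constant, to be chosen below, and put $u=t\,2^{D/2}/\kappa\le1$. Lemma 4.1(ii) gives

$$\Pr\nolimits_K(A)\le\Pr\nolimits_K\{A,\ Z\le u\}+\Gamma_K/u\le C\,2^{-D/4}\big(\sqrt t+\kappa\Gamma_K/t\big).$$

The term $o(1)$ has been absorbed here, since $\sqrt t\,2^{-D/4}$ is bounded below in terms of $f$.

On $A$ we have $V(y)=(D+Z)^4$. By the Cauchy–Schwarz inequality and Lemma 4.1(iv),

$$E_K[V(y);A]\le C(1+D)^4\Pr\nolimits_K(A)^{1/2}\le C\big(t^{1/4}+t^{-5/4}\kappa\Gamma_K\big).$$

Fix $t$ so that $Ct^{1/4}\le\eta/8$. The levels $K<z$ then contribute at most $\eta/8+C\kappa\Gamma(x)$ to (4.10).

The remaining levels are $K=\lceil z\rceil+l$, $l\ge0$. Put $i=\lceil z\rceil-k+2\ge1$. By (4.5), $V(y)\le l+1$ on $A$, while $V(x)\ge(i-3)_+^4$. By Lemma 4.1(i) for $l=0$, these levels contribute at most

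$$\eta\sum_{l\ge0}\frac{l+1}{(i+l)^4}-\frac{\eta\,(i-3)_+^4}{3i^4}\le\frac{2\eta}{i^2}-\frac{\eta\,(i-3)_+^4}{3i^4}.$$

For $i\ge100$ this is at most $-\eta/4$. For $i<100$ it is at most $2\eta$, but then Lemma 4.1(i) for $l=0$ gives $\Gamma(x)\ge1/(C\kappa)$. In both cases the contribution is at most $-\eta/4+C\kappa\Gamma(x)$. Adding the two groups of levels yields (4.10). □

### 4.3 *The Expected Number of Trials*

Let $L-1$ be the value of $z$ that corresponds to $h=\varepsilon$. For a constant $M$ define

$$\Psi(x)=V(x)+Mz(x)^4\,\mathbf 1\{x\text{ is loose}\},\qquad\Phi(x)=C_1\kappa\,(L-z(x))_++\Psi(x).$$

**Lemma 4.3:** *There are $M$ and $h_0$, depending only on $f$, such that one trial at $c=0$ from any $x$ with $\varepsilon\le h(x)\le h_0$ decreases $\Phi$ by at least $\eta/10$ in expectation.*

**Proof:** We choose $M$ first and $h_0$ afterwards, so terms $o(1)$ may depend on $M$. Write $k=k(x)$ and $z=z(x)$.

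The term $(L-z)_+$ never increases. Since $z\le L-1$, an accepted move lowers it by at least $\min(Z,1)$. By Lemma 4.2, forward proposals therefore contribute at most $-\eta/8$ to the expected change of $C_1\kappa(L-z)_++V$.

By Lemma 4.1(iii), (iv) and the Cauchy–Schwarz inequality, the expected penalty for moving forward to a loose point is at most $C_fMz^42^{-z/4}=o(1)$.

Global proposals contribute at most $2\int_{h\le h_0}\Psi$. This is $o(1)$, because $\Psi(y)\le k(y)+(M+1)z(y)^4$ is integrable near the origin. This proves the lemma when $x$ is locked.

Now let $x$ be loose. There are two further contributions.

First, by (4.6) and Lemma 4.1(i), a forward proposal of level $\max(k,\lceil z\rceil)$ is made and accepted with probability at least $1/C_f$. This removes the present penalty, and so contributes at most $-Mz^4/C_f$.

Second, a backward proposal $y$ may be accepted. Since $k(y)\le k+1$,

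$$V(y)\le V(x)+1+z(y)^4.$$

If $k\ge z$, then $z(y)\le z+1$ by (4.5). If $k<z$, the backward density is at most $C_f8^{nz}$. Near the origin $m\{y\mid z(y)\ge u\}\le C_f2^{-nu}$, so an accepted backward move with $z(y)\ge3z+u$ has probability at most $C_f2^{-u}$ for $u\ge0$. In either case backward moves increase $V$ by at most $C_fz^4$ in expectation.

If $y$ is loose as well, then $z(y)\le z+C_f$. For $k\ge z$ this is (4.5), and for $k<z$ it follows from (4.6) applied to $y$. So the penalty grows by at most $C_fMz^3$.

The two further contributions thus sum to at most

$$-Mz^4/C_f+C_fz^4+C_fMz^3.$$

This is negative if $M$ is large in terms of $f$ and $h_0$ is then taken small. □

**Proof of Theorem 4.1:** Let $T'$ be the first $j\ge J$ with $h(X(j))\le h_0$. Since $g^*\ge\frac14$, the variable $T'-J$ has a geometric tail. By (3.5),

$$Ek(X(T'))\le Ek(X(0))+C\,ET'<\infty.$$

By Lemma 2.1,

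$$\Pr\{z(X(T'))\ge u\}\le\Pr\{T'>u/2\}+C_f\sum_{j\le u/2}2^{j-u},$$

which decreases exponentially in $u$. Hence $E\Psi(X(T'))$ is finite, and it does not depend on $\varepsilon$.

After time $T'$ the chain stays in $\{h\le h_0\}$. As $\Phi\ge0$, Lemma 4.3 and optional stopping give

$$ET_\varepsilon\le ET'+\frac{10}{\eta}\big(C_1\kappa L_++E\Psi(X(T'))\big).$$

Finally, $L_+\le\frac12\log_2(1/\varepsilon)+C_f$, which gives (4.1). □

### 4.4 *Geometric Cooling*

**Theorem 4.2:** *There is an $\alpha\in(0,1)$, depending only on $n$, with the following property. Let $f$ be regular, let the generation density be $g^*$, and let $c_j\le c_0\alpha^j$ for some constant $c_0$. Then, with $C$ as in (4.1), for every $t>1$*

$$\limsup_{\varepsilon\downarrow0}\Pr\{T_\varepsilon>t\,C\kappa\ln(1/\varepsilon)\}\le1/t.$$

**Proof:** We show that, with probability 1, only finitely many deteriorations are accepted.

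Put $\delta_j=jc_0\alpha^j$. By (2.1), trial $j$ accepts an increase larger than $\delta_j$ with probability at most $e^{-j}$. So this happens only finitely often, and the accepted increases have a finite sum. Thus $h(X(j))$ converges. Its limit is 0, because $g^*\ge\frac14$.

By (3.5) and the strong law for martingales with bounded second moments of increments, $X(j-1)$ and $Y(j)$ eventually have levels at most $C_2j$, where $C_2$ is absolute. On pairs of such points (3.4) gives $g^*\le\beta^j$, with $\beta>1$ depending only on $n$.

Along each ray from the origin in $U$ we have $h'\ge0$ and $h''\ge\lambda$. Therefore

$$m\{v<h\le v+\delta\}\le C_f\sqrt\delta\qquad(v\ge0,\ v+\delta\le h_0).$$

Consider the event that $h(X(j-1))\le h_0/2$, both levels are at most $C_2j$, and $0<f(Y(j))-f(X(j-1))\le\delta_j$. For large $j$ its probability is at most $C_f\beta^j\sqrt{\delta_j}$. This is summable for $\alpha=1/(2\beta^2)$, and the Borel–Cantelli lemma proves the claim.

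Now couple the algorithm with the one that uses the same random numbers but sets $c_j=0$ for $j>J$. The probability that they ever differ tends to 0 as $J\to\infty$. Apply Theorem 4.1 and Markov's inequality to the second algorithm, let $\varepsilon\downarrow0$, and then let $J\to\infty$. □

## 5. CONCLUSION AND DISCUSSION

Under the conditions of Dekkers & Aarts and from a uniform start, each reduction of the target volume by a factor $e$ asymptotically costs at least $\gamma$ trials. No cooling schedule or acceptance criterion lowers this price, and a density adapted to $f$ attains it. For the single density $g^*$ at $c=0$, every regular function satisfies

$$\frac\gamma2\,n\le\liminf_{\varepsilon\downarrow0}\frac{ET_\varepsilon}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\downarrow0}\frac{ET_\varepsilon}{\ln(1/\varepsilon)}\le C\kappa.$$

So symmetry, a fixed generation mechanism and the storage of a single point do not force the squared logarithm known from fixed step distributions.

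The density $g^*$ marks the limit of the model and is not meant for implementation. It is unbounded and discontinuous, it relies on exact real numbers, and our constant $C$ is large. The additive term in (4.1) includes the time needed to find the neighbourhood of the global minimum, which may be exponential in $n$.

We have not determined the best constant for densities that do not depend on $f$, nor whether such a density can replace $\kappa$ by $n$ for all regular functions. The behaviour of $g^*$ under slow cooling is also open.
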